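# Reconstructing Knowledge Graphs from an Optimal Number of Sampled Facts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A knowledge graph is a binary tensor of which only some of the ones are on record. Ma and Tresp gave a condition under which tensor SVD reconstructs such a tensor from a random sample of its ones. Their condition keeps at least 22% of the ones. Later work removes this floor, but needs a sample size that grows with the dimension or with the square root of the number of ones. We show that the governing quantity is the fiber degree $\Delta$, the largest number of ones in a line of the tensor. After a convex correction of the sample, the truncated tensor SVD comes within $\epsilon\|\mathcal A\|_F$ of the best rank-$r$ error from $O(r\Delta/\epsilon^2)$ sampled ones. This holds for every binary tensor of fixed order with $m$ ones, provided $r\le\epsilon^2m^{1-\gamma}$ for a fixed $\gamma>0$. The sample size contains no dimension and no logarithm, and it is optimal in the worst case. The result concerns sample size, not running time.

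## 1 Introduction

A knowledge graph stores facts as triples *(subject, predicate, object)*, such as *(Danube, flows_through, Vienna)*. Its adjacency tensor $\chi\in\{0,1\}^{d_1\times d_2\times d_3}$ has a one at every true triple. Only some true triples are recorded, so a recorded zero may be a false statement or a missing fact. Factorization methods try to tell these apart by fitting a low-rank tensor.

Ma and Tresp [14] based their quantum inference algorithm on a reconstruction theorem for this problem. Let $\mathcal A$ be a binary tensor of order $N$ with $m$ ones and largest dimension $d$. Suppose that a rank-$r$ tensor SVD approximates it with relative error $\epsilon_0$, and keep each one with probability $p$. Their theorem states that, with probability $1-\delta$, the truncated tensor SVD of the rescaled sample has relative error at most $2(\epsilon_0+\sqrt{\epsilon_0}+\sqrt{\tilde\epsilon})+\tilde\epsilon$ once

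$$p\ge\max\Big\{0.22,\ \frac{C_N\,r\,(d+\log(2/\delta))}{\tilde\epsilon^2m}\Big\}.$$

A second theorem treats projection at a singular value threshold.

The dimension $d$ counts all entities, whereas a single query may have few answers. Let $\Delta$ be the largest number of answers to a query $(\mathrm s,\mathrm p,?)$, $(\mathrm s,?,\mathrm o)$ or $(?,\mathrm p,\mathrm o)$. Then $\Delta\le d$, and $\Delta$ can stay bounded as the graph grows. We address three questions:

(1) Can $\Delta$ replace $d$, with no floor on $p$? (2) Is the resulting condition necessary? (3) Can tensor SVD be applied directly to the sample, or must the sample be corrected first?

The first part of the paper answers (1). For $r\le\epsilon^2m^{1-\gamma}$ we obtain relative error $\epsilon_0+\epsilon$ under the condition

$$p\ge C_{N,\gamma}\,\frac{r\,(\Delta+\log(1/\delta))}{\epsilon^2m}.$$

The second part constructs the correction behind this result. Its analysis gives a spectral-norm estimator for sparse Bernoulli tensors whose error is governed by the fiber sums. We then show that the condition is optimal for all estimators, and that the uncorrected tensor SVD can need polynomially more samples.

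### 1.1 Related Work

The sampling scheme comes from Achlioptas and McSherry [1], and tensor sparsification was developed in [15, 17, 18]. The spectral norm of sampling noise is now well understood through the work of Boedihardjo [5], Lucca and Pesenti [13], Zhou and Zhu [19], Lin and Lu [12], and Dai and Wang [7]. For the rescaled sample $\hat{\mathcal A}$, Corollaries 1.5 and 1.6 of [7] give

$$\mathbb E\|\hat{\mathcal A}-\mathcal A\|_\sigma\le C_N\Big(\sqrt{\Delta/p}+\sqrt{\log(em)}\,/p\Big).$$

A term of order $1/p$ is unavoidable, since each sampled entry is off by $1/p-1$. It dominates when $p\Delta<1$, and it confines this approach to $p\gtrsim\sqrt{r/m}$.

The closest work is that of Zhou and Zhu [19]. They avoid the $1/p$ term by *light fitting*: the estimate is required to match the sample only on the small entries of each rank-one test. In our normalization they obtain spectral error $O(\sqrt{d/p})$, and squared Frobenius error $O(rd/p)$ for tensors of exact CP rank $r$. These rates are minimax when only the size of the entries is bounded. We adopt light fitting from them. Their proof takes a union bound over a net of $e^{O(d)}$ tests, so it does not give a rate in terms of $\Delta$. We use different tests, and replace the net by a code that depends on the unknown tensor. Their Frobenius bound allows non-orthogonal components, whereas we stay with the orthogonal model of [14].

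Several tools have earlier sources. The light–heavy split is due to Kahn and Szemerédi [8], dyadic rounding appears in [4], and grouping entries by their smallest coordinate is in the spirit of [10]. Our fingerprints combine Maurey's empirical method, applied to tensors in [5], with the idea behind hypergraph containers [3, 16]. Auddy and Yuan [2] match the components of nearby orthogonal decompositions under spectral-norm perturbations; Lemma A 1 is an elementary Frobenius counterpart. Our proofs do not rely on any of these results.

## 2 Tensor Singular Value Decomposition

**Notations for Tensors.** Fix $N\ge3$. Tensors have size $d_1\times\cdots\times d_N$, and $d=\max_kd_k$. A *cell* is a multi-index $i=(i_1,\dots,i_N)$. A *fiber* is the set of cells obtained by fixing all indices but one. For a binary tensor, $\Delta(\mathcal A)$ is the largest number of ones in a fiber. The spectral norm is

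$$\|\mathcal Z\|_\sigma=\max\{\langle\mathcal Z,x_1\otimes\cdots\otimes x_N\rangle:\|x_k\|_2\le1\text{ for all }k\}.$$

Logarithms are natural. Constants depend only on their subscripts and may change from line to line.

**Tensor SVD.** We use the decomposition studied in [6, 14].

**Definition 1.** A tensor has a *tensor SVD of rank $r$* if it equals $\sum_{j=1}^r\sigma_j\,u_1^{(j)}\otimes\cdots\otimes u_N^{(j)}$, where $u_k^{(1)},\dots,u_k^{(r)}$ are orthonormal for each $k$.

The *truncated tensor SVD* $\mathcal Z_r$ is a closest tensor to $\mathcal Z$, in Frobenius norm, among those with a tensor SVD of rank at most $r$. It exists by compactness. The *projected tensor SVD* with threshold $\tau>0$ is $\mathcal Z_{[\tau]}=\mathcal Z_{\hat r}$, where $\hat r\ge0$ minimizes $\|\mathcal Z-\mathcal Z_r\|_F^2+r\tau^2$. If $\mathcal Z$ has an exact tensor SVD, this rule keeps the singular values exceeding $\tau$ in absolute value.

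**Subsampling.** Let $\mathcal A$ be binary with $m=\|\mathcal A\|_F^2\ge1$ ones, and let $0<p\le1$. We observe

$$\hat{\mathcal A}=\mathcal Y/p,\qquad \mathcal Y_i\sim\mathrm{Bernoulli}(p\mathcal A_i)\ \text{ independently}.\tag{1}$$

The expected sample size is $pm$. Given $\Delta\ge\Delta(\mathcal A)$, Section 3 constructs a *corrected tensor* $\mathcal X$ from $\hat{\mathcal A}$, $p$ and $\Delta$ alone. Our bounds involve the factor $\kappa$ defined by

$$\ell=\log(em),\quad t_*=(\Delta/p)^{1/N},\quad K=\min\{m,\max\{1,t_*\ell^{-5}\}\},\quad\kappa=\frac{\ell}{\log(eK)}.\tag{2}$$

It is bounded in the cases of interest.

**Lemma 1.** *We always have $1\le\kappa\le\log(em)$. Moreover:*

*(a) If $\Delta/p\ge m^\gamma$ with $0<\gamma\le1$, then $\kappa\le C_{N,\gamma}$. In particular, $\kappa\le C_N$ if $\Delta\ge d$.*

*(b) If $\|\mathcal A-\mathcal A_r\|_F^2\le m/(8N)$, then $m\le2\Delta(4r\Delta)^{N-1}$. If also $r\le(\Delta/p)^b$ with $b>0$, then $\kappa\le C_{N,b}$.* (Proof in Appendix A.1.)

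Our main result concerns the truncated tensor SVD of $\mathcal X$.

**Theorem 1.** *Let $\mathcal A$ be a binary tensor with $m$ ones, let $0<\delta<1$, and let $\Delta\ge\max\{\Delta(\mathcal A),\log(1/\delta)\}$. For every $p\in(0,1]$, with probability at least $1-\delta$, all $r\geq1$ satisfy*

$$\|\mathcal A-\mathcal X_r\|_F\le\|\mathcal A-\mathcal A_r\|_F+C_N\,\kappa\sqrt{r\Delta/p}.\tag{3}$$

*In particular, let $\gamma,\epsilon\in(0,1]$. If*

$$r\le\epsilon^2m^{1-\gamma}\qquad\text{and}\qquad p\ge C_{N,\gamma}\,\frac{r\Delta}{\epsilon^2m},\tag{4}$$

*then $\|\mathcal A-\mathcal X_r\|_F\le\|\mathcal A-\mathcal A_r\|_F+\epsilon\|\mathcal A\|_F$ with probability at least $1-\delta$.*

*Proof outline.* Theorem 3 below gives $\|\mathcal X-\mathcal A\|_\sigma\le C_N\kappa\sqrt{\Delta/p}$. Lemma A 1 shows that a spectral perturbation of size $\eta$ raises the error of the truncated tensor SVD by at most $C_N\sqrt r\,\eta$. The details are in Appendix A.2. ∎

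One may always take $\Delta=\max\{d,\log(1/\delta)\}$. Then $\kappa\le C_N$, and (3) improves the theorem of [14] for every rank: the floor $0.22$ disappears, the term $2\epsilon_0+2\sqrt{\epsilon_0}$ becomes $\epsilon_0$, and the dependence on the excess error improves from $\epsilon^{-4}$ to $\epsilon^{-2}$. The main gain comes from taking $\Delta\ll d$.

When the rank is unknown, a threshold selects it.

**Theorem 2.** *In the setting of Theorem 1, let $0<\theta\le1$ and $\tau\ge C_N\kappa\sqrt{\Delta/(\theta p)}$. With probability at least $1-\delta$,*

$$\|\mathcal A-\mathcal X_{[\tau]}\|_F^2\le\min_{r\ge0}\big\{(1+\theta)\|\mathcal A-\mathcal A_r\|_F^2+3r\tau^2\big\}.$$

*Proof outline.* The perturbation argument of Theorem 1 applies again, and the penalty absorbs the dependence on the selected rank. See Appendix A.2. ∎

Rounding either estimate at $1/2$ produces a set of facts whose number of mistakes is at most four times the squared error.

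## 3 Correction Algorithm for Knowledge Graphs

### 3.1 Light and Heavy Entries

Let $\mathcal D$ be the set of tuples $x=(x_1,\dots,x_N)$ with $\|x_k\|_2\le1$ and all coordinates in $\{0,\pm1,\pm\frac12,\pm\frac14,\dots\}$. Put

$$\lambda=\sqrt{p\Delta},\qquad T_x=x_1\otimes\cdots\otimes x_N,\qquad q_x(i)=\min\{1/\Delta,\ x_1(i_1)^2,\dots,x_N(i_N)^2\}.$$

The *light part* of $T_x$ and the associated seminorm are

$$L_x(i)=T_x(i)\,\mathbf 1\{|T_x(i)|\le\lambda q_x(i)\},\qquad\|\mathcal Z\|_L=\sup_{x\in\mathcal D}|\langle\mathcal Z,L_x\rangle|.\tag{5}$$

The cutoff varies with the smallest coordinate of the cell. With this choice, the heavy part $T_x-L_x$ has inner product $O(\sqrt{\Delta/p})$ with every nonnegative tensor that has entries at most $1$ and fiber sums at most $\Delta$. The heavy part therefore needs no data.

### 3.2 Corrected Tensor Singular Value Decomposition

Let $\mathcal P_\Delta$ be the polytope of tensors with entries in $[0,1]$ and all fiber sums at most $\Delta$.

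> **Algorithm 1: Corrected Tensor SVD**
>
> **Input:** $\hat{\mathcal A}$, $p$, $\Delta$, and a rank $r$ or a threshold $\tau$.
>
> 1. Choose $\mathcal X\in\mathcal P_\Delta$ minimizing $\|\hat{\mathcal A}-\mathcal X\|_L$.
> 2. Return $\mathcal X_r$ or $\mathcal X_{[\tau]}$.

The guarantee for Step 1 needs neither low rank nor binary entries.

**Theorem 3.** *Let $\Delta\ge1$, and let $\mathcal A\in\mathcal P_\Delta$ have at most $m$ nonzero entries, where $m\ge1$. Sample as in (1) and define $\kappa$ by (2). For every $u\ge0$, with probability at least $1-e^{-u}$,*

$$\|\mathcal X-\mathcal A\|_\sigma\le C_N\Big(\kappa+\frac u\Delta\Big)\sqrt{\Delta/p}.$$

*Proof outline.* It suffices to bound $\|\hat{\mathcal A}-\mathcal A\|_L$. Naming an index in a union bound would cost $\log m$. We instead record a small random *fingerprint* of the test $x$, from which $\mathcal A$ predicts the indices that carry much variance. These indices are cheap to name. The others are expensive, but their low variance lets the exponential moment absorb the cost. The proof is in Appendix A.3. ∎

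For $\Delta=d$ and $m=d^N$, Theorem 3 gives the rate $\sqrt{d/p}$ of [19]. For tensors with smaller fiber sums it improves that rate by a factor of order $\sqrt{d/\Delta}\,/\kappa$.

The degree $\Delta(\mathcal A)$ need not be known for Theorem 1. Following Lepski [11], run Step 1 with $\Delta_j=2^j\max\{1,\log(2/\delta)\}$ for $j=0,1,\dots$, stopping at the first $\Delta_j\ge d$. Let $\eta_j$ be the bound of Theorem 3 for $u=\Delta_j$, computed from any known upper bound on $m$. Take the least $j$ such that the spectral balls of radius $\eta_{j'}$ around the estimates with $j'\ge j$ intersect, and output a common point. Let $j_*$ be the first index with $\Delta_{j_*}\ge\Delta(\mathcal A)$. With probability at least $1-\delta$, all balls with $j'\ge j_*$ contain $\mathcal A$, so the output is within $2\eta_{j_*}$ of $\mathcal A$.

## 4 Comparison with Classical Tensor SVD

We first show that no estimator has a better rate. Let $\mathcal C(r,\Delta)$ be the class of binary tensors with $\Delta(\mathcal A)\le\Delta$ and an exact tensor SVD of rank at most $r$.

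**Theorem 4.** *Let $r,\Delta$ be positive integers, let $0<p\le1/2$, and let $d_k\ge2r\Delta$ for all $k$. For every estimator $\tilde{\mathcal A}$ there is an $\mathcal A\in\mathcal C(r,\Delta)$ such that, with probability at least $1/16$,*

$$\|\mathcal A-\tilde{\mathcal A}\|_F^2\ge c_N\min\{r\Delta/p,\ r^{N-1}\Delta^N\}.$$

*If $r\le(\Delta/p)^b$, the minimax expected squared error over $\mathcal C(r,\Delta)$ has this order, up to constants depending on $N$ and $b$.* (Proof in Appendix A.4.)

The proof also gives hard instances of rank at most $2r$ whose number of ones has any prescribed order $m$ between $r\Delta/p$ and $r^{N-1}\Delta^N$. The sampling condition in (4) is therefore optimal in each of $r$, $\Delta$, $m$ and $\epsilon$.

The correction in Step 1 cannot be omitted. Let $n$ be a power of two, and let $\chi$ be the $n\times n\times n$ tensor of the relation $\mathrm s+\mathrm p+\mathrm o=0$ in $\mathbb F_2^{\log_2n}$. It has $m=n^2$ and $\Delta(\chi)=1$, and the characters of the group give an exact tensor SVD of rank $n$. For fixed $\epsilon$ and $\delta$, Theorem 1 applies with $p=O(1/n)$.

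**Lemma 2.** *If $1/n\le p\le1/(8\sqrt n)$, then $\|\chi-\hat\chi_n\|_F\ge\|\chi\|_F$ with probability at least $1-e^{-cn}$, for an absolute $c>0$.*

*Proof.* Go through $n/4$ subjects. For each, select a sampled fact whose predicate and object are still unused, if there is one. At least $n/2$ facts are eligible at each step, so the conditional success probability is at least $1-e^{-1/2}>1/3$. With probability at least $1-e^{-cn}$ we select at least $n/16$ facts.

The restriction of $\hat\chi$ to these cells is a tensor SVD of rank at most $n$. Hence

$$\|\hat\chi_n\|_F^2=\|\hat\chi\|_F^2-\|\hat\chi-\hat\chi_n\|_F^2\ge\frac n{16p^2}\ge4n^2.$$

Since $\|\chi\|_F=n$, the claim follows. ∎

Table 1 lists sufficient sample sizes $pm$ at fixed confidence, up to constants. The last two columns take $N=3$ and fixed $\epsilon$. They refer to the tensor $\chi$ above and to a direct sum of $n$ all-ones cubes of side $n$.

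| Method | Sample size | Group table, $m=n^2$ | Cubes, $m=n^4$ |
|---|---|---|---|
| Ma and Tresp [14] | $0.22\,m+rd/\epsilon^4$ | $n^2$ | $n^4$ |
| Light fit [19], exact rank | $rd/\epsilon^2$ | $n^2$ | $n^3$ |
| Uncorrected SVD, by [7] and Lemma A 1 | $r\Delta/\epsilon^2+\sqrt{rm\log m}/\epsilon$ | $n^{3/2}\sqrt{\log n}$ | $n^{5/2}\sqrt{\log n}$ |
| Theorem 1, for $r\le\epsilon^2m^{1-\gamma}$ | $r\Delta/\epsilon^2$ | $n$ | $n^2$ |

*Table 1. Number of sampled facts sufficient for excess relative error $\epsilon$.*

## 5 Conclusion

For $r\le\epsilon^2m^{1-\gamma}$, the number of sampled facts needed to reconstruct a binary tensor to excess relative error $\epsilon$ has worst-case order $r\Delta/\epsilon^2$. Tensor SVD attains this rate after a convex correction, and can miss it by a polynomial factor without one.

Three limitations remain. Outside the stated range, our squared error bound may lose the factor $\kappa^2\le\log^2(em)$, and we do not know whether it is needed. Our constants grow exponentially with $N$, while those of [14] grow polynomially. Finally, we give no efficient implementation, classical or quantum. Step 1 involves exponentially many tests, and best rank-one approximation is already NP-hard [9].

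## A Appendix

### A.1 Proof of Lemma 1

Since $1\le K\le m$, we have $1\le\kappa\le\ell$.

(a) If $m$ exceeds a bound depending on $N$ and $\gamma$, then $K\ge m^{\gamma/(2N)}$, so $\kappa\le2N/\gamma$. For smaller $m$, use $\kappa\le\ell$. If $\Delta\ge d$, we may take $\gamma=1/N$.

(b) Let $P_k$ be the orthogonal projection onto the span of the mode-$k$ factors of $\mathcal A_r$. Put $V_k=\{j:(P_k)_{jj}\ge1/(4\Delta)\}$. Since $\operatorname{tr}P_k\le r$, we have $|V_k|\le4r\Delta$.

If $z$ is a mode-$k$ fiber of $\mathcal A$ and $j\notin V_k$, then $|(P_kz)_j|\le\sqrt{(P_k)_{jj}}\,\|z\|_2\le1/2$. So each one of $\mathcal A$ with $i_k\notin V_k$ contributes at least $1/4$ to

$$\sum_z\|z-P_kz\|_2^2\le\|\mathcal A-\mathcal A_r\|_F^2.$$

Thus at most $4N\|\mathcal A-\mathcal A_r\|_F^2\le m/2$ ones lie outside $V_1\times\cdots\times V_N$. At most $\Delta(4r\Delta)^{N-1}$ lie inside, which proves the bound on $m$.

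If also $r\le(\Delta/p)^b$, then $m\le C_N(\Delta/p)^{(N-1)b+N}$. Either $m$ is bounded in terms of $N$, or (a) applies with $\gamma=1/(2(N-1)b+2N)$. ∎

### A.2 Proof of Theorem 1 and Theorem 2

**Lemma A 1.** *Let $\mathcal B$ and $\mathcal B'$ have tensor SVDs of ranks $r$ and $r'$, and put $\Gamma=2^{N/2+1}$. For every tensor $\mathcal E$,*

$$|\langle\mathcal E,\mathcal B-\mathcal B'\rangle|\le\Gamma\sqrt{r+r'}\,\|\mathcal E\|_\sigma\|\mathcal B-\mathcal B'\|_F.$$

*Proof.* Write $\mathcal B=\sum_i\sigma_iT_i$ and $\mathcal B'=\sum_j\sigma'_jT'_j$, where $T_i=\bigotimes_ku_k^{(i)}$ and $T'_j=\bigotimes_kw_k^{(j)}$. Set

$$g_{ij}=\langle T_i,T'_j\rangle,\qquad s_{ij}=\frac1N\sum_k\langle u_k^{(i)},w_k^{(j)}\rangle^2.$$

By Bessel's inequality, all row and column sums of $(s_{ij})$ are at most $1$. By the AM–GM inequality, $|g_{ij}|\le s_{ij}^{N/2}\le s_{ij}^{3/2}$. The pairs with $s_{ij}>1/2$ form a matching $M$, and $|g_{ij}|\le s_{ij}/\sqrt2$ outside $M$.

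Split $\mathcal B-\mathcal B'$ into at most $r+r'$ pieces: the differences $\sigma_iT_i-\sigma'_jT'_j$ for $(i,j)\in M$, and the unmatched terms. Let $Q$ be the sum of their squared Frobenius norms. Then

$$\|\mathcal B-\mathcal B'\|_F^2=Q-2\sum_{(i,j)\notin M}\sigma_i\sigma'_jg_{ij}\ \ge\ Q-\frac1{\sqrt2}\sum_{(i,j)\notin M}(\sigma_i^2+\sigma_j'^2)s_{ij}.$$

In the last sum, an unmatched term contributes at most its squared norm. The two terms of a pair $(i,j)\in M$ together contribute at most

$$(\sigma_i^2+\sigma_j'^2)(1-s_{ij})\le(\sigma_i^2+\sigma_j'^2)(1-|g_{ij}|)\le\|\sigma_iT_i-\sigma'_jT'_j\|_F^2.$$

The sum is therefore at most $Q$, which gives $Q\le4\|\mathcal B-\mathcal B'\|_F^2$.

Each piece $\mathcal Z$ lies in a tensor product of subspaces of dimension at most two. Expanding it in an orthonormal product basis gives $|\langle\mathcal E,\mathcal Z\rangle|\le2^{N/2}\|\mathcal E\|_\sigma\|\mathcal Z\|_F$. Sum over the pieces and apply Cauchy–Schwarz. ∎

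Put $\eta=\|\mathcal X-\mathcal A\|_\sigma$. Theorem 3 with $u=\log(1/\delta)\le\Delta$ gives $\eta\le C_N\kappa\sqrt{\Delta/p}$ with probability at least $1-\delta$. We work on this event and write $E_0=\|\mathcal A-\mathcal A_r\|_F$.

*Proof of Theorem 1.* Let $E=\|\mathcal A-\mathcal X_r\|_F$. Expanding $\|\mathcal X-\mathcal X_r\|_F^2\le\|\mathcal X-\mathcal A_r\|_F^2$ and applying Lemma A 1 gives

$$E^2-E_0^2\le2\langle\mathcal X-\mathcal A,\mathcal X_r-\mathcal A_r\rangle\le2\Gamma\sqrt{2r}\,\eta\,(E+E_0).$$

Hence $E\le E_0+2\Gamma\sqrt{2r}\,\eta$, which is (3).

Now assume (4), and let $C_N$ be the constant in (3). We need $C_N^2\kappa^2r\Delta/p\le\epsilon^2m$. Choose $m_0$ such that $C_N^2\log^2(em)\le m^{\gamma/2}$ for $m\ge m_0$. If $m\ge m_0$ and $\Delta/p<m^{\gamma/2}$, then

$$C_N^2\kappa^2r\Delta/p\le rm^\gamma\le\epsilon^2m.$$

In every other case Lemma 1 bounds $\kappa$ in terms of $N$ and $\gamma$, and the condition on $p$ suffices. ∎

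*Proof of Theorem 2.* Let $E=\|\mathcal A-\mathcal X_{[\tau]}\|_F$, and let $\hat r$ be the selected rank. Choose the constant in the theorem so that $\Gamma^2\eta^2/\tau^2\le\theta/8$. For every $r$, minimality and Lemma A 1 give

$$E^2-E_0^2+(\hat r-r)\tau^2\le2\Gamma\eta\sqrt{r+\hat r}\,(E+E_0)\le(r+\hat r)\tau^2+\frac\theta4(E^2+E_0^2).$$

So $(1-\theta/4)E^2\le(1+\theta/4)E_0^2+2r\tau^2$. Since $\theta\le1$, the claim follows. ∎

### A.3 Proof of Theorem 3

We bound the heavy parts deterministically and the light parts in probability.

**Lemma A 2.** *For $\mathcal Z,\mathcal Z'\in\mathcal P_\Delta$,*

$$\|\mathcal Z-\mathcal Z'\|_\sigma\le2^N\Big(\|\mathcal Z-\mathcal Z'\|_L+2(N+1)\sqrt{\Delta/p}\Big).$$

*Proof.* Take vectors $z_k$ of norm at most one. Round each nonzero coordinate of each $z_k/2$ independently to an adjacent signed power of two, preserving its mean. The result $x$ lies in $\mathcal D$, and $\mathbb ET_x=2^{-N}z_1\otimes\cdots\otimes z_N$. So the spectral norm is at most $2^N$ times the supremum over the tests $T_x$ with $x\in\mathcal D$.

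If $T_x(i)\ne L_x(i)$, then

$$|T_x(i)|\le\frac{T_x(i)^2}{\lambda q_x(i)}\le\frac1\lambda\Big(\Delta T_x(i)^2+\sum_k\prod_{k'\ne k}x_{k'}(i_{k'})^2\Big).$$

Multiply by $\mathcal Z_i$ and sum over $i$. Use $\mathcal Z_i\le1$ for the first term, and the mode-$k$ fiber sums for the $k$-th product. This gives

$$|\langle\mathcal Z,T_x-L_x\rangle|\le(N+1)\Delta/\lambda=(N+1)\sqrt{\Delta/p}.$$

The same bound holds for $\mathcal Z'$. ∎

**Lemma A 3.** *Under the hypotheses of Theorem 3, with probability at least $1-e^{-u}$,*

$$\|\mathcal Y-p\mathcal A\|_L\le C_N(\kappa+u/\Delta)\lambda.$$

Theorem 3 follows from these lemmas. Indeed, $\mathcal A\in\mathcal P_\Delta$, so minimality gives $\|\mathcal X-\mathcal A\|_L\le2\|\hat{\mathcal A}-\mathcal A\|_L$, and $\lambda/p=\sqrt{\Delta/p}$.

*Proof of Lemma A 3.* A *vertex* is a pair $v=(k,j)$ consisting of a mode and an index in that mode. We write $x_v=x_k(j)$. The vertices of a cell $i$ are the pairs $(k,i_k)$. Let $V$ be the set of vertices of the nonzero cells of $\mathcal A$; it has at most $m$ elements in each mode. Put $t_a=2^a\Delta$ for $a\ge0$.

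**Step 1: one event for all tests.** For a tensor $g$, define

$$\Psi(g)=\frac p2\sum_i\mathcal A_i\,g_i^2e^{|g_i|}.$$

Independence and the inequality $e^z-1-z\le z^2e^{|z|}/2$ give

$$\log\mathbb E\exp(\pm\langle\mathcal Y-p\mathcal A,g\rangle)\le\Psi(g).\tag{6}$$

Let $n_a=\lceil t_a/\ell^2\rceil$ if $K>1$, and let $n_a=0$ if $K=1$. A *fingerprint* $F$ at level $a$ consists of $N$ lists of length $n_a$. Each item of list $k$ is either blank or a mode-$k$ vertex of $V$ labelled "small" or "large". There are at most $(3m)^{Nn_a}$ fingerprints.

Given $v\in V$ in mode $k$, pick one item from each list other than list $k$. Suppose no picked item is blank and at least two are labelled small. Then the *score* of the choice is $\mathcal A_i$, where $i$ is the cell formed by these items and $v$. Otherwise the score is zero. Let $\hat\mu_v$ be the average score over all $n_a^{N-1}$ choices, with $\hat\mu_v=0$ if $n_a=0$. Set

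$$\pi_v=\min\{1,(t_a\hat\mu_v/\Delta)^2\}+1/m.$$

A *description* $\omega$ at level $a$ consists of:

- a fingerprint $F$ at level $a$;
- a set $S\subseteq V$;
- for each $v\in S$, a flag $\beta_v\in\{0,1\}$ and a value $y_v\in\{\pm1,\pm\frac12,\dots\}$ with $y_v^2t_a>1/2$.

Extend $y$ by zero outside $S$, and define $L_y$ by the formula in (5). Let $f_\omega$ equal $L_y$ on the cells that have a vertex with flag $1$, and zero elsewhere. Give $\omega$ the weight

$$W(\omega)=(3m)^{-Nn_a}\exp\Big(-\sum_{v\in V}\pi_v\Big)\prod_{v\in S}\frac{\pi_v}{16\,y_v^2t_a}.$$

For a single vertex, the sum of $1/(16y_v^2t_a)$ over all values and flags is at most $2/3$. Also $\sum_S\prod_{v\in S}\pi_v\le\exp(\sum_{v\in V}\pi_v)$. Hence the weights at each level sum to at most one.

Neither $W$ nor $f_\omega$ depends on the sample. By (6), Markov's inequality and a union bound, the following holds with probability at least $1-e^{-u}$, for every level $a$ and every description $\omega$ at that level:

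$$|\langle\mathcal Y-p\mathcal A,f_\omega\rangle|\le\frac\lambda{t_a}\Big[\Psi(t_af_\omega/\lambda)+\log\frac1{W(\omega)}+u+a+2\Big].\tag{7}$$

Fix a sample satisfying (7), and fix $x\in\mathcal D$. We will write $L_x$ as a sum of tensors $f_\omega$ with small total cost.

**Step 2: the light cells.** Set $x_v$ to zero whenever $v\notin V$ or $x_v^2<1/m$. On the support of $\mathcal A$, this only deletes entries of $L_x$ of size at most $\lambda/m$. It therefore changes $\langle\mathcal Y-p\mathcal A,L_x\rangle$ by at most $\lambda$. From now on, $x$ denotes the modified tuple.

Put $\xi=1$ if $\Delta\ge t_*$, and $\xi=1/t_*$ otherwise. Call a vertex *small* if $x_v^2\le\xi$. We claim that

$$L_x(i)\ne0\quad\Longrightarrow\quad q_x(i)\le1/t_*\ \text{ and $i$ has at least three small vertices.}\tag{8}$$

Note that $\lambda^2=\Delta^2t_*^{-N}$. The first assertion follows from

$$q_x(i)^N\le T_x(i)^2\le\lambda^2q_x(i)^2\le t_*^{-N}.$$

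The second is immediate if $\xi=1$. Otherwise $\lambda^2<\xi^{N-2}$. For any two vertices $v,v'$ of $i$, we have $T_x(i)^2\le\lambda^2x_v^2x_{v'}^2$. So the product of the other $N-2$ squared coordinates is less than $\xi^{N-2}$, and one of those vertices is small. Since the pair was arbitrary, (8) follows.

For $v=(k,j)\in V$, define

$$\mu_v=\sum_i\mathcal A_i\prod_{k'\ne k}x_{k'}(i_{k'})^2,$$

where the sum runs over the cells with $i_k=j$ that have at least two small vertices other than $v$. The fiber constraints and (8) give

$$\sum_{v\in V}\mu_v\le N\Delta,\qquad\sum_{i:\,i_k=j}\mathcal A_iL_x(i)^2\le x_v^2\mu_v.\tag{9}$$

**Step 3: levels.** For $x_v\ne0$, put

$$h_v=\min\{K,\max\{1,\Delta x_v^2/\mu_v\}\},\qquad c_v=1+\tfrac12\log h_v\in[1,\ell],$$

with $h_v=K$ if $\mu_v=0$. The *level* $a(v)$ is the least $a\ge0$ with $x_v^2t_a>c_v/2$. If $a(v)\ge1$, then

$$x_v^2t_{a(v)}\le c_v.\tag{10}$$

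In that case $2^{a(v)}\le m\ell$, so every level is at most $3\ell$.

The level of a cell with $L_x(i)\ne0$ is the largest level of its vertices. Let $f_a$ be the restriction of $L_x$ to the cells of level $a$, and let $I=\{a:f_a\ne0\}$. Then

$$L_x=\sum_{a\in I}f_a,\qquad|I|\le4\ell,\qquad t_a\ge t_*/2\ \text{ for }a\in I.\tag{11}$$

To check the last assertion, take a cell of level $a$ and use (8). If $q_x(i)=1/\Delta$, then $t_a\ge\Delta\ge t_*$. If $q_x(i)=x_v^2$ for a vertex $v$ of $i$, then $t_a>1/(2x_v^2)\ge t_*/2$.

Let $S_a=\{v:x_v\ne0,\ a(v)\le a\}$. For $v\in S_a$, put $y_v=x_v$ and $\beta_v=\mathbf 1\{a(v)=a\}$. Together with any fingerprint, these data form a description $\omega_a$ with $f_{\omega_a}=f_a$.

**Step 4: exponential moments.** At level zero, $|t_0f_0(i)/\lambda|\le1$. Since $\|f_0\|_F\le1$, we get $\Psi(t_0f_0/\lambda)/t_0\le e/2$.

For $a\ge1$, assign each cell of level $a$ to one of its vertices $v$ of level $a$. By (10), $|t_af_a(i)/\lambda|\le t_ax_v^2\le c_v$. Using (9) and (10),

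$$\frac{\Psi(t_af_a/\lambda)}{t_a}\le\frac{t_a}{2\Delta}\sum_{a(v)=a}e^{c_v}x_v^2\mu_v\le\frac1{2\Delta}\sum_{a(v)=a}c_ve^{c_v}\mu_v.$$

Now $c_ve^{c_v}\le eh_v$ and $h_v\mu_v\le\mu_v+\Delta x_v^2$. Since $\sum_vx_v^2\le N$, we obtain

$$\sum_{a\in I}\frac{\Psi(t_af_a/\lambda)}{t_a}\le\frac e2+eN.\tag{12}$$

**Step 5: a random fingerprint.** For each $a\in I$, draw the items of the fingerprint independently. An item of list $k$ equals the mode-$k$ vertex $v$ with probability $x_v^2$, and is blank with the remaining probability. Each vertex receives its true label. Probabilities and expectations in Steps 5 and 6 refer only to this draw.

Suppose $K>1$. Then $K\le t_*\ell^{-5}$, and (11) gives

$$t_*/(2\ell^2)\le t_a/\ell^2\le n_a\le2t_a/\ell^2.$$

Each score for $v$ lies in $[0,1]$ and has mean $\mu_v$, so $\mathbb E\hat\mu_v=\mu_v$.

Conditionally on any one picked item, the mean score is at most $N\Delta/t_*$. This is trivial if $\Delta\ge t_*$. Otherwise, a nonzero score requires a small vertex in one of the remaining $N-2$ lists. Fix such a list and condition on the items picked from all the others. Each small vertex has probability at most $1/t_*$, and the corresponding fiber of $\mathcal A$ has sum at most $\Delta$. Summing over these lists proves the bound.

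Two choices with no item position in common have independent scores. If they share exactly one position, their covariance is at most $\mu_vN\Delta/t_*$. If they share more, it is at most $\mu_v$. At most a fraction $n_a^{-s}$ of the pairs of choices agree in $s$ prescribed lists. Therefore

$$\operatorname{Var}\hat\mu_v\le\mu_v\Big(\frac{N^2\Delta}{t_*n_a}+\frac{2^N}{n_a^2}\Big)\le C_N\frac{\mu_v\Delta\ell^4}{t_at_*}\le C_N\frac{\mu_v\Delta}{t_aK\ell}.\tag{13}$$

**Step 6: the cost of the descriptions.** We have

$$\log\frac1{W(\omega_a)}=Nn_a\log(3m)+\sum_{v\in V}\pi_v+\sum_{v\in S_a}\log\frac1{\pi_v}+\sum_{v\in S_a}\log(16x_v^2t_a).$$

We bound the expectation of each term after dividing by $t_a$ and summing over $a\in I$.

*First term.* It vanishes if $K=1$. Otherwise $n_a\le2t_a/\ell^2$, $\log(3m)\le2\ell$ and $|I|\le4\ell$, so its total is at most $16N$.

*Second term.* The summands $1/m$ contribute at most $N\sum_a1/t_a\le2N$. If $K=1$, there is nothing else. If $K>1$, then

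$$\mathbb E\min\{1,(t_a\hat\mu_v/\Delta)^2\}\le\min\{1,(t_a\mu_v/\Delta)^2\}+(t_a/\Delta)^2\operatorname{Var}\hat\mu_v.$$

For $z\ge0$, summing two geometric series gives $\sum_a\min\{1,(t_az)^2\}/t_a\le4z$. By (9), the first part thus contributes at most $4N$. By (9) and (13), the variance part contributes at most $C_N/\ell$ per level, hence at most $C_N$ in total.

*Third term.* Let $v\in S_a$. We always have $\log(1/\pi_v)\le\ell$. If $h_v=K$, then $\ell=\kappa\log(eK)\le2\kappa c_v$.

If $h_v<K$, then $K>1$ and

$$t_a\mu_v/\Delta\ge t_ax_v^2/h_v>1/(2h_v).$$

By (13) and Chebyshev's inequality,

$$\Pr(\hat\mu_v<\mu_v/2)\le\frac{C_Nh_v}{K\ell}\le\frac{C_N}\ell.$$

Outside this event, $\pi_v\ge1/(16h_v^2)$. So $\mathbb E\log(1/\pi_v)\le\log(16h_v^2)+C_N$.

In both cases, $\mathbb E\log(1/\pi_v)\le C_N\kappa c_v$. Moreover,

$$\sum_{a\ge a(v)}\frac{c_v}{t_a}=\frac{2c_v}{t_{a(v)}}\le4x_v^2.$$

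Summing over $v$, the third term contributes at most $C_N\kappa$.

*Fourth term.* For $a\ge a(v)$, the numbers $x_v^2t_a$ exceed $1/2$ and double at each step. Since $\log(16z)\le4\sqrt z$,

$$\sum_{a\ge a(v)}\frac{\log(16x_v^2t_a)}{t_a}\le4x_v^2\sum_{a\ge a(v)}(x_v^2t_a)^{-1/2}\le20x_v^2.$$

The total is at most $20N$.

It follows that some choice of fingerprints satisfies

$$\sum_{a\in I}\frac1{t_a}\log\frac1{W(\omega_a)}\le C_N\kappa.\tag{14}$$

Apply (7) to these descriptions and sum over $a\in I$. Use (12), (14) and $\sum_a(u+a+2)/t_a\le(2u+6)/\Delta$. Adding the error $\lambda$ from Step 2 gives

$$|\langle\mathcal Y-p\mathcal A,L_x\rangle|\le C_N(\kappa+u/\Delta)\lambda$$

for the original $x$. Since $x\in\mathcal D$ was arbitrary, the lemma is proved. ∎

### A.4 Proof of Theorem 4

**A family of blocks.** Given $1\le H\le r^{N-2}\Delta^{N-1}$, choose powers of two $t\le r$ and $w\le\Delta$ such that

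$$4^{-N}H\le H':=t^{N-2}w^{N-1}\le H.$$

Such a pair exists. Starting from $t=w=1$, each doubling multiplies $H'$ by at most $2^{N-1}$, and the largest allowed pair has $H'\ge4^{-N}r^{N-2}\Delta^{N-1}$.

Let $G=\mathbb F_2^{\log_2t}$. Index mode 1 by $G\times\{1,\dots,\Delta\}$ and every other mode by $G\times\{1,\dots,w\}$. Put a one wherever the $G$-components sum to zero. Summing over the real characters $\phi$ of $G$ gives

$$\mathbf 1\{g_1+\cdots+g_N=0\}=\frac1t\sum_\phi\phi(g_1)\cdots\phi(g_N),$$

so this tensor has an exact tensor SVD of rank $t$. Each fiber has $\Delta$ or $w$ ones.

Let $\mathcal G(H)$ be the direct sum of $\lfloor r/t\rfloor$ copies. It has rank at most $r$. Its number $n$ of mode-1 slices lies in $[r\Delta/2,r\Delta]$, and each slice contains $H'$ ones.

**Lower bound.** Take $H=\min\{1/p,r^{N-2}\Delta^{N-1}\}$. Reserve two mode-1 indices for each slice of $\mathcal G(H)$, and place the slice at one of them by an independent fair coin. Every resulting tensor belongs to $\mathcal C(r,\Delta)$.

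A slice is entirely unsampled with probability $(1-p)^{H'}\ge1/4$. Given the sample, the coin of an unsampled slice is still fair. Its two placements are at squared distance $2H'$. So, with conditional probability at least $1/2$, the estimator has squared error at least $H'/2$ on the two reserved indices.

The number of slices with such an error has mean at least $n/8$ and is at most $n$. It is therefore at least $n/16$ with probability at least $1/16$. On that event, the squared error is at least

$$nH'/32\ge4^{-N}r\Delta H/64.$$

Averaging over the coins yields a fixed tensor with the stated property.

If $r\Delta/p\le m\le r^{N-1}\Delta^N$, we may append a known copy of $\mathcal G(m/(r\Delta))$ on new indices. The rank is then at most $2r$, the number of ones has order $m$, and the lower bound $c_Nr\Delta/p$ persists. This proves the assertion following Theorem 4.

**Upper bound.** By Lemma 1(b), every tensor in $\mathcal C(r,\Delta)$ has at most $C_Nr^{N-1}\Delta^N$ ones. This bounds the squared error of the zero estimator.

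For Algorithm 1, Appendix A.2 gives $\|\mathcal A-\mathcal X_r\|_F\le C_N\sqrt r\,\|\mathcal X-\mathcal A\|_\sigma$ on this class. Integrating the tail in Theorem 3 yields

$$\mathbb E\|\mathcal A-\mathcal X_r\|_F^2\le C_N\kappa^2r\Delta/p.$$

If $r\le(\Delta/p)^b$, then $\kappa\le C_{N,b}$ by Lemma 1(b). Taking the estimator with the smaller bound completes the proof. ∎
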